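# A Marginal-Cost Proof of the Attack Graph Reductions for Interdependent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a defender who spreads a security budget over an attack graph whose nodes respond to investment at different rates. Oruganti, Naghizadeh and Ahmed gave an algorithm that shrinks such a graph by series, parallel and input node reductions. Their theorem, based on six lemmas, states that the optimal expected loss is preserved under a sufficient budget. We prove it from one recursion: on a tree that leads into the target, the marginal cost of lowering the loss is a sum over parallel branches and a minimum over consecutive nodes. The printed rules contain four misprints and omit one case, and our proof is for the corrected rules. As in the original appendix, a budget is sufficient if each contracted subgraph receives enough to pay for its inner investments. All large budgets qualify when these subgraphs begin at entry nodes, and an example shows that this can fail otherwise.

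## I. Introduction

An attack on a cyber-physical system usually passes through several components before it reaches a critical one, and it may cause damage at each step. The operator must decide how much of a limited budget to spend at the perimeter and how much further inside. The answer depends on what each component is worth and on how cheaply it can be hardened.

Oruganti, Naghizadeh and Ahmed [1] model this decision as a Stackelberg game on an attack graph. Their main theorem [1, Proposition 1] states that, under a sufficient budget, certain subgraphs can be replaced by single nodes without changing the equilibrium loss. In this paper we give a simpler, self-contained proof.

### A. Contributions and paper overview

*1) One recursion in place of six lemmas.* The proof in [1] fixes a budget and minimizes the loss separately for each type of subgraph. It uses derivative tests, an argument that parallel paths should have equal losses, and an induction through a closed-form expression.

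We instead fix a loss and ask what it costs to lower it further. Each further unit can be bought at a node or from its successors, and the defender takes the cheaper offer (Lemma 1). This single comparison replaces all of the arguments above. The series rules describe an upper envelope of lines, the parallel rules locate one crossing point, and the input rules are the two-node case of the series rules.

*2) The scope of the theorem.* Proposition 1 applies to every acyclic attack graph, with arbitrary sensitivities and default probabilities. As in the lemmas of [1], the contracted subgraphs lead directly into the target. Two points in the original statement need care.

First, it is false if the printed rules are taken literally. Appendix II lists the corrections.

Second, [1] describes a sufficient budget both as a large one (its Lemma 1) and by an inequality for each subgraph (its Appendix III). We prove the theorem under that inequality, wherever the subgraph begins. We also prove it for all large budgets when the subgraphs begin at entry nodes, as the formal definitions in [1, Section III] require. For other subgraphs a large budget is not enough (Remark 2).

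Section II describes the game, Section III gives the reductions, and Section IV applies them to an example. The proofs are in Appendix I.

### B. Related work

The model, the reduction rules and their closed forms are due to [1], which extends the case of equal sensitivities in [2]. We use no result of either paper. Related investment games on attack graphs are studied in [3], [4].

Our method borrows from time–cost trade-offs in project networks, where a least-cost curve is traced by repeatedly paying for a cheapest cut [5], [6]. Here investments act multiplicatively while losses accumulate additively, and Lemma 1 shows that the greedy principle still holds on trees. Our form of the series test is the pool-adjacent-violators rule of isotonic regression [7]. Tan, Chin and Ling [8] also summarize parts of an attack graph by functions of one variable, in a different game with an adaptive attacker.

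## II. The Security Game

### A. The attack graph

An *attack graph* $\mathcal G$ is a finite directed acyclic graph with at least two nodes and a unique sink $g$, the *target*. Its *entry nodes* are those without predecessors. Each node $v$ has a loss $L_v\ge0$, a default probability of compromise $p_v\in(0,1]$, and a sensitivity $\kappa_v>0$. We assume $L_g>0$ and write $c_v=1/\kappa_v$.

### B. The defender's problem

The defender chooses investments $x_v\ge0$ with $x_g=0$ and $\sum_vx_v\le B$. An attack on $v$ then succeeds with probability $p_ve^{-\kappa_vx_v}$. The attacker follows a path from an entry node to $g$ and inflicts the loss of every node compromised before the first failure. The largest expected loss from an attack starting at $v$ is therefore

$$V_v=p_ve^{-\kappa_vx_v}\Big(L_v+\max_{v\to w}V_w\Big),\tag{1}$$

where an empty maximum is $0$. The equilibrium loss is

$$\mathbf L^*(\mathcal G)=\min_{\mathbf x}\ \max_{s\text{ entry}}V_s.\tag{2}$$

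Two graphs are *equivalent* at budget $B$, written $\mathcal G\equiv\mathcal G'$, if $\mathbf L^*(\mathcal G)=\mathbf L^*(\mathcal G')$.

## III. Attack Graph Reductions

### A. The cost curve of a tree

A *leaf* is a node whose only successor is $g$, and it forms a *tree* by itself. Any other node $v\ne g$ is the root of a tree if each of its successors, called its *children*, is the root of a tree and has $v$ as its only predecessor. The root itself may have any predecessors.

Fix a tree. The *effective loss* $\ell_w$ of its node $w$ is $L_w$ times the product of the default probabilities from the root to $w$, inclusive. For a leaf we use $L_w+p_gL_g$ in place of $L_w$, so leaves have $\ell_w>0$. Multiplying each $V_v$ by the default probabilities strictly before $v$ in the tree turns (1) into

$$U_v=e^{-\kappa_vx_v}\Big(\ell_v+\max_{w\text{ child of }v}U_w\Big),\tag{3}$$

with $U=V$ at the root.

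For $y>0$, let $C_v(y)$ be the least total investment on $v$ and its descendants that achieves $U_v\le y$. The objective in (2) depends on the tree only through the value of $V$ at its root, and is nondecreasing in that value. Trees whose roots have the same cost curve $C$ are therefore interchangeable at every budget.

Working back from the leaves, define for $y>0$

$$h_v(y)=\min\Big\{\frac{c_v}{y},\,H_v(y)\Big\},\qquad H_v(y)=\sum_{w\text{ child of }v}h_w(y-\ell_v),\tag{4}$$

with the convention $H_v(y)=\infty$ for $y\le\ell_v$. Let $y_v=\sup\{y>0:c_v/y\le H_v(y)\}$, or $0$ if this set is empty.

**Lemma 1 (Marginal cost).** *For every node $v$ of a tree, $y\,h_v(y)$ is nonincreasing and*

$$C_v(y)=\int_y^\infty h_v(t)\,dt.\tag{5}$$

*If $y_v>0$, put $\tau_v=C_v(y_v)$ and $L_{eq}=y_ve^{\kappa_v\tau_v}$. Then any way of spending $T$ on $v$ and its descendants gives*

$$U_v\ge L_{eq}\,e^{-\kappa_vT},\tag{6}$$

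*and equality can be attained whenever $T\ge\tau_v$.*

In words, the first $\tau_v$ units of money go to the descendants of $v$, and the rest goes to $v$. From then on the tree behaves like a single node.

Accordingly, to *contract* a tree with at least two nodes and root $v$ is to replace it by a leaf with sensitivity $\kappa_v$ and effective loss $L_{eq}$. For example, the leaf can be given $L=L_{eq}$ and $p=L_{eq}/(L_{eq}+p_gL_g)$.

We contract only when $y_v>0$, which is automatic if $L_v>0$. In the excluded series and parallel cases ($r_1=0$ or $z=0$ below), the investments prescribed in [1] are infinite, so no budget is sufficient.

### B. Series paths

A *series path* $v_1\to\dots\to v_n$ consists of non-target nodes, and each of its edges is the only one leaving its tail and the only one entering its head. To *merge* $v_m$ into $v_{m-1}$ is to fix $x_m=0$. By (1), the pair then acts as one node with sensitivity $\kappa_{m-1}$, probability $p_{m-1}p_m$ and loss $L_{m-1}/p_m+L_m$. Its effective loss is $\ell_{m-1}+\ell_m$.

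**Corollary 1 (Series rules).** *Let $v_n$ be a leaf, and set $c_{n+1}=0$. Put $r_j=\ell_j/(c_j-c_{j+1})$ if $c_j>c_{j+1}$, and $r_j=\infty$ otherwise.*

*(a) If $r_{m-1}\ge r_m$, merging $v_m$ into $v_{m-1}$ leaves $C_{v_1}$ unchanged.*

*(b) If $0<r_1<\dots<r_n$, then*

$$\tau_{v_1}=\sum_{j=2}^nc_j\ln\frac{r_j}{r_{j-1}},\qquad L_{eq}=c_1r_1\prod_{j=2}^n\Big(\frac{r_j}{r_{j-1}}\Big)^{\kappa_1/\kappa_j}.\tag{7}$$

Thus we merge until the ratios $r_j$ increase, and then contract.

*Remark 1.* If $v_n$ is not a leaf, fix the investments off the path. Then $\max_{v_n\to w}V_w$ is a positive constant that plays the role of $p_gL_g$ and affects only $\ell_n$. So a merge whose test does not involve $\ell_n$ preserves $\mathbf L^*$ on any series path. This covers the test in (a) when $m<n$ or $\kappa_{m-1}\ge\kappa_m$.

### C. Parallel paths

**Corollary 2 (Parallel rules).** *Let $v$ be the root of a tree whose other nodes are all leaves. Write $\theta=\kappa_v\sum_wc_w$, summed over the leaves not yet discarded. Repeatedly discard a leaf $w$ of least effective loss, as long as $\ell_w\le\theta(\ell_v+\ell_w)$. Let $\mu$ be the last loss discarded, or $0$ if there is none. The final $\theta$ is less than $1$. Put*

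$$z=\max\Big\{\mu,\ \frac{\theta\,\ell_v}{1-\theta}\Big\}.$$

*If $z>0$, then, with $w$ ranging over the remaining leaves,*

$$\tau_v=\sum_wc_w\ln\frac{\ell_w}{z},\qquad L_{eq}=(\ell_v+z)\prod_w\Big(\frac{\ell_w}{z}\Big)^{\kappa_v/\kappa_w}.\tag{8}$$

Here the defender lowers the remaining leaves to the common level $z$ and then invests in the root.

### D. Input nodes

Suppose several entry nodes $u$ have the same loss, default probability and successors. By (1), their investments matter only through $\min_u\kappa_ux_u$, and raising this minimum to $s$ costs $s\sum_uc_u$. At every budget, they can therefore be *fused* into one entry node with $c=\sum_uc_u$.

If their only successor $t$ is a leaf with no other predecessors, fusion produces a series path with two nodes. Let $\ell$ be the effective loss of the fused node, and let $K=\kappa_t\sum_uc_u$. Corollary 1 merges the pair if $\ell\ge(K-1)\ell_t$. Otherwise, for $\ell>0$, it gives

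$$L_{eq}=\frac{K\ell}{K-1}\Big(\frac{(K-1)\ell_t}{\ell}\Big)^{1/K}.\tag{9}$$

### E. The reduction algorithm

**Algorithm 1** (from [1], with the corrections in Appendix II).

1. Repeat while the graph changes:
   - Merge nodes on series paths, and contract the paths that end in a leaf (Corollary 1 and Remark 1).
   - Contract parallel paths (Corollary 2).
2. Fuse entry nodes as in Section III-D, and apply the series rules at the fused nodes.
3. Return the resulting graph $\mathcal G_r$.

Every operation removes a node, so the algorithm terminates.

**Definition 1 (Sufficient budget).** The budget $B$ is *sufficient* for a contraction with root $v$ if some optimal profile of the contracted graph gives the new leaf an amount $T\ge\tau_v$.

This is the condition of [1, Appendix III]: when $T$ is distributed over the original nodes, the root's share $T-\tau_v$ must be nonnegative.

**Proposition 1.** *Let $\mathcal G_r$ be obtained from an attack graph $\mathcal G$ by Algorithm 1, or by any other sequence of the merges, fusions and contractions allowed above. If $B$ is sufficient for each contraction, then $\mathcal G_r\equiv\mathcal G$.*

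*Moreover, $B$ is sufficient for a contraction with root $v$ if, in the graph before that contraction, either*

*(i) $v$ is an entry node and $\mathbf L^*\le y_v$, an inequality that holds for all large $B$; or*

*(ii) some optimal profile has $x_v>0$.*

Condition (ii) covers the hypothesis of [1, Lemma 3] that all nodes of the path receive investment.

*Remark 2.* A large budget need not suffice at a non-entry root. Let all default probabilities be $1$. Take an entry node with $(\ell,\kappa)=(0,2)$, followed by two disjoint copies of the path $(1,1)\to(4,2)$, each ending in a leaf. By (7), each path contracts to the leaf $(4,1)$. No sensitivity exceeds $2$, so in both graphs it is optimal to spend everything on the entry node. The two losses are $5e^{-2B}$ and $4e^{-2B}$, which differ for every $B$. The remedy is to contract the whole tree at the entry node in one step, using Lemma 1, so that (i) applies.

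## IV. Application

The SCADA example of [1, Section V-A] has entry paths $v_1\to v_3\to v_5$ and $v_2\to v_4\to v_5$, followed by $v_5\to v_6\to\{v_7,v_8\}\to g$. We use the data of [1, Table II], with $p_gL_g=10^{10}$ and $B=5$.

Merge $v_3$, $v_4$ and $v_6$ into their predecessors, which have the same sensitivities, and fuse the entry nodes. What remains is a tree $a\to b\to\{v_7,v_8\}$:

| Node | $a$ | $b$ | $v_7$ | $v_8$ |
|---|---|---|---|---|
| $\kappa$ | $1/2$ | $3$ | $5$ | $5$ |
| $\ell$ (rounded) | $2124$ | $29198$ | $166795$ | $181958$ |

Corollary 2 discards $v_7$ and gives $z=\ell_7$ and $\tau_b=\frac15\ln\frac{12}{11}\approx0.0174$. Corollary 1 then gives $y_a=2548.8$ and $\tau_a\approx2.0621$. Since $\tau_b\le\tau_a\le B$, the budget is sufficient for both contractions. Hence

$$\mathbf L^*=y_ae^{-(B-\tau_a)/2}\approx586.7,$$

in agreement with the value that [1] obtains from a numerical solver.

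## V. Conclusion and Future Work

Under a sufficient budget, the corrected reductions of [1] follow from the recursion (4). The same recursion gives the cost curve of a tree at every budget, so for trees it also handles the insufficient budgets left open in [1]. It relies on different branches sharing no node that can receive investment. Extending it to branches that rejoin before the target is a natural next step.

## Appendix I: Proofs for Section III

### A. Proof of Lemma 1

For a leaf, $C_v(y)=c_v\max\{0,\ln(\ell_v/y)\}$, and the first claim is immediate. Let $v$ have children for which that claim holds.

Their subtrees are disjoint, so bringing the bracket in (3) to a level at most $u>\ell_v$ costs $\sum_wC_w(u-\ell_v)=\int_u^\infty H_v$. Going from $u$ down to $y$ by investing in $v$ costs $c_v\ln(u/y)$. Hence

$$C_v(y)=\min_{u\ge y,\ u>\ell_v}\Big[\int_y^u\frac{c_v}{t}\,dt+\int_u^\infty H_v(t)\,dt\Big].\tag{10}$$

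For $t>\ell_v$, the function

$$tH_v(t)=\frac{t}{t-\ell_v}\cdot\sum_w(t-\ell_v)\,h_w(t-\ell_v)$$

is a product of two nonnegative nonincreasing factors. It is therefore nonincreasing, and so is $t\,h_v(t)=\min\{c_v,tH_v(t)\}$. It also follows that $c_v/t\le H_v(t)$ for $t<y_v$ and $c_v/t>H_v(t)$ for $t>y_v$. The choice $u=\max\{y,y_v\}$ thus selects the smaller integrand throughout (10), which gives (5).

This choice is admissible. It is finite because $H_v$ vanishes for large $t$. If $\ell_v=0$, then $u\ge y>\ell_v$. If $\ell_v>0$, the first factor above tends to infinity as $t\downarrow\ell_v$, while the second is nonincreasing and not identically zero, so $y_v>\ell_v$.

Finally, $h_v(t)\le c_v/t$, with equality below $y_v$. Integrating from $y_v$ gives

$$C_v(y)\ge\tau_v+c_v\ln(y_v/y)=c_v\ln(L_{eq}/y),$$

with equality for $y\le y_v$. Solving for $y$ gives (6) and its equality case. ∎

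### B. Proof of Corollary 1

Let $S=\ell_1+\dots+\ell_n$, and consider the lines $\lambda_j(y)=\kappa_j(y-\ell_1-\dots-\ell_{j-1})$. Unrolling (4) gives

$$h_{v_1}(y)=\frac1{\max_j\lambda_j(y)}\quad\text{for }0<y\le S,$$

and $h_{v_1}(y)=0$ for $y>S$. For $y<S$ the lines satisfy

$$\ell_j=c_j\lambda_j-c_{j+1}\lambda_{j+1}\quad(j<n),\qquad \ell_n>c_n\lambda_n.\tag{11}$$

(a) Merging deletes $\lambda_m$ and changes neither $S$ nor the other lines. Suppose $\lambda_m$ exceeds all the others at some $y\in(0,S)$. Then $\lambda_m>0$ there, and (11) gives

$$\ell_{m-1}<(c_{m-1}-c_m)\lambda_m,\qquad \ell_m>(c_m-c_{m+1})\lambda_m.$$

Thus $r_{m-1}<\lambda_m<r_m$, contrary to assumption. So deleting $\lambda_m$ does not change the upper envelope.

(b) All the $r_j$ are finite, so the slopes $\kappa_j$ increase. By the identity in (11), lines $j$ and $j+1$ meet at height $r_j$, and these heights increase. The envelope therefore follows $\lambda_1$ up to height $r_1$, and then each $\lambda_j$ from height $r_{j-1}$ to $r_j$, ending at $\lambda_n(S)=r_n$. Hence $y_{v_1}=c_1r_1$, and each $j\ge2$ contributes $\int dy/\lambda_j=c_j\ln(r_j/r_{j-1})$ to $\tau_{v_1}$. ∎

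### C. Proof of Corollary 2

If no leaf remains, then $\theta=0$. Otherwise the smallest remaining leaf has $(1-\theta)\ell_w>\theta\ell_v$. So $\theta<1$, and all remaining leaves have $\ell_w\ge z$.

By (4), the inequality $c_v/y\le H_v(y)$ at $y=\ell_v+t$, with $t>0$, reads

$$\frac{t}{\ell_v+t}\le\kappa_v\sum_{w:\ \ell_w\ge t}c_w,\tag{12}$$

where $w$ ranges over all the leaves. For $t>z$, the left side exceeds $\theta$ and the right side is at most $\theta$, so (12) fails. At $t=z$ it holds: if $z=\mu$, this follows from the last successful test, and otherwise the left side is $\theta$ and the right side is at least $\theta$.

Hence $y_v=\ell_v+z$ and $\tau_v=\int_{y_v}^\infty H_v=\sum_wC_w(z)$, which gives (8). ∎

### D. Proof of Proposition 1

Merges and fusions preserve $\mathbf L^*$ at every budget, so consider one contraction $\mathcal G\to\mathcal G'$.

Given a profile of $\mathcal G$, assign to the new leaf the total spent on the tree. By (6) the loss does not increase, so $\mathbf L^*(\mathcal G')\le\mathbf L^*(\mathcal G)$. Conversely, by the equality case of (6), any profile of $\mathcal G'$ that gives the leaf $T\ge\tau_v$ can be reproduced in $\mathcal G$ with the same cost and loss. If $B$ is sufficient, this applies to an optimal profile, and so $\mathcal G'\equiv\mathcal G$. This proves the equivalence. It remains to check the two criteria.

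(i) An optimal profile of $\mathcal G'$ satisfies $L_{eq}e^{-\kappa_vT}\le\mathbf L^*(\mathcal G')\le\mathbf L^*(\mathcal G)\le y_v$, so $T\ge\tau_v$. Dividing the budget equally among the entry nodes shows that $\mathbf L^*(\mathcal G)\to0$ as $B\to\infty$.

(ii) Let the given profile spend $T$ on the tree and achieve $V_v=y$. Then $T=C_v(y)$, since any saving could be spent on the entry nodes to lower the loss. So $u=ye^{\kappa_vx_v}>y$ is a minimizer in (10). As $c_v/t>H_v(t)$ above $y_v$, this forces $y<y_v$, and hence $T>\tau_v$.

The corresponding profile of $\mathcal G'$ has loss at most $\mathbf L^*(\mathcal G)$. All nearby feasible profiles can be reproduced in $\mathcal G$, so their loss is at least $\mathbf L^*(\mathcal G)$. It is therefore a local minimum. The objective is a maximum of nonnegative combinations of exponentials of linear functions, so it is convex and the minimum is global. ∎

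## Appendix II: Comparison with the Printed Rules

We use the notation of [1] for its formulas, with default probabilities and the target's loss absorbed into the losses.

- **Lemma 2 of [1]** has the merge tests of Corollary 1(a). Its first test is the case $m=n$. For $m<n$ and $\kappa_m<\kappa_{m+1}$, which holds when merging proceeds backwards from the target, our test reads
$$L_{m-1}\ge\frac{\kappa_m/\kappa_{m-1}-1}{1-\kappa_m/\kappa_{m+1}}\,L_m.$$
This is the test derived in the proof in [1]. In the printed statement, the indices in the fraction are too low by one.

- **Lemma 3 of [1]** is (7), with the ratios $r_{j-1}/r_j$ written out. Its last exponent should be $-\kappa_i/\kappa_t$, as in [1, Section IV].

- **Lemmas 4 and 5 of [1]** are the discard test of Corollary 2 and formula (8) with $z=\theta\ell_v/(1-\theta)$.

- **Lemmas 6 and 7 of [1]** are the two cases in Section III-D. In Lemma 6, the factor $1-\kappa_t\kappa_{par}$ should be $\kappa_t\kappa_{par}-1$. In Lemma 7, $\kappa_i\kappa_{par}$ should be $\kappa_t\kappa_{par}$, as in [1, Section IV].

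Apart from these four misprints, the printed algorithm deletes the discarded parallel leaves outright. This omits the case $\mu>\theta\ell_v/(1-\theta)$, in which a leaf receives no investment but still determines the level $z$.

For example, take an entry root with $(\ell,\kappa)=(1,1)$ and leaves $(4,2)$ and $(9,2)$. The first leaf is discarded. Deleting it gives $L_{eq}=6$, whereas the true value is $5\sqrt{9/4}=15/2$. The correct expression for two leaves appears in [1, Section IV], and the maximum that defines $z$ builds it into the algorithm.
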